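# Statistical Limits of Virtual Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtual election aggregates predicted rankings in order to reproduce the election that the voters would have held. Kahng et al. (2019) showed that Borda count tolerates Mallows prediction errors and that pairwise-majority consistent rules do not. We determine how much better a rule can do. Our measure is the worst-case probability that the two elections disagree on a pair of alternatives, when a bloc of swing voters splits between the pair in a uniformly random proportion.

Suppose there are $m\ge3$ alternatives and at least $80\ln m$ voters. Each prediction has Mallows noise of an unknown, voter-specific level, ranging from zero to displacements of order $\kappa$, where $2\le\kappa\le m$. Errors are independent across $B$ equal groups of voters and may be dependent within groups. Over all rules that respond to landslides, the optimal disagreement probability is
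$$\Theta\Big(\frac{\kappa^2}{m^2}+\frac{\kappa}{m\sqrt B}\Big),$$
even if the predictions may be post-processed arbitrarily. A single parameter-free scoring rule attains it. In large electorates Borda count achieves $\Theta(\kappa/m)$, which is optimal for bounded $B$ and quadratically worse than optimal for independent errors. We also treat any family of label-invariant noise models that includes the noiseless one. With independent errors and many voters, some scoring rule is always within a universal constant factor of the optimum.

## 1 Introduction

When a group faces too many decisions to vote on each one, it can train a model of every member and let the models vote. This is *virtual democracy* (Noothigattu et al., 2018; Kahng et al., 2019). The models make mistakes, so the designer needs a voting rule whose outcome those mistakes rarely change.

Kahng et al. (2019) made this requirement precise by drawing each predicted ranking from a Mallows distribution around the voter's own true ranking. Suppose alternatives $\kappa-1$ places apart are ordered correctly with a fixed probability $\beta>1/2$. They proved that Borda count, with scores rescaled to $[0,1]$, is very likely to preserve an average lead of order $(\kappa\log\kappa)/m$. They also proved that every pairwise-majority consistent (PMC) rule can lose a lead of a constant fraction of the electorate.

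These results leave open whether some other rule is much better than Borda count. As the authors note, even their two theorems measure leads on different scales. The analysis also treats errors as independent, although models built with shared features and training code may err together. We therefore ask:

> *How reliably can any voting rule reproduce the real election from predicted preferences, and which rule achieves this?*

### 1.1 Our Approach and Results

We first put all rules on one scale. A bloc of swing voters moves from alternative $x$ to alternative $y$, while an adversary chooses the remaining voters and the noise. The *risk* of a rule is the probability that the real and virtual elections disagree on $x$ and $y$ at a uniformly random point of this swing. To exclude trivial rules, such as constant ones, we require *responsiveness*: a landslide for $x$ should usually put $x$ above $y$.

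Each voter's Mallows parameter can be anywhere between zero and the value determined by $\beta$ and $\kappa$, and the aggregator does not see it. The positive result of Kahng et al. extends to such unequal accuracies, since its proof uses only an upper bound on the parameter. We also split the $n$ voters into $B$ equal groups and require independence only between groups. For fixed $\beta$ and large $n$, the risks are as follows.

| Rule | Risk |
|---|---|
| Any PMC rule | $\Theta(1)$ |
| Borda count | $\Theta(\kappa/m)$ |
| Best responsive rule | $\Theta\big(\kappa^2/m^2+\kappa/(m\sqrt B)\big)$ |

The last row is our main result (Theorem 3.1), and it holds as soon as $n\ge80\ln m$. The upper bound comes from *parabolic count*, a scoring rule that replaces Borda's straight line by two parabolic arcs. It needs no knowledge of $\beta$, $\kappa$ or the groups.

The lower bound (Theorem 5.1) covers responsive rules that are randomized or non-anonymous, and it allows any algorithm to be run on the predictions. Its first term comes from an explicit electorate in which noise completely hides a swing of order $\kappa^2/m^2$.

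Finally, we drop the Mallows assumption (Theorem 6.1). Consider any family of label-invariant noise models that includes the noiseless one, with independent errors and $n\to\infty$. A linear program in $m$ variables gives a scoring rule whose risk is at most $64$ times that of any responsive rule.

### 1.2 Related Work

The closest work is that of Kahng et al. (2019), which analyzes particular rules and has no lower bound over general rules. Procaccia, Rosenschein, and Kaminka (2007) bound the sensitivity of standard rules to random swaps, and Boehmer et al. (2022) measure the robustness of winners experimentally. Flanigan, Halpern, and Psomas (2022) perturb each ballot by Mallows noise and ask which axioms hold afterwards. Hillebrand et al. (2026) bound the margins needed for differentially private voting, where the rule is given and the noise is designed.

The theory of noise stability does optimize over rules (Mossel, O'Donnell, and Oleszkiewicz, 2010). Heilman (2022) conjectures that Borda count is stablest in a natural class when ballots are uniformly random and corrupted ballots are resampled uniformly. Our electorates and noise are different, and our results do not bear on that conjecture. Correlated errors have been studied for AI panels that judge a common ground truth (Kohli, 2026; Li and Hai, 2026). In our setting each voter has her own truth, and the rule itself defines the target.

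We borrow several ideas. A uniformly random split of the electorate appears in the theory of power indices (Straffin, 1977). Two-point arguments and the cosine-squared density are standard in minimax statistics (Tsybakov, 2009). Lemma 4.2 uses a derivative formula of the Margulis–Russo type (Russo, 1981). Lemma 5.3 uses a hitting-time argument as in Luby, Randall, and Sinclair (2001), and a swap property noted by Caragiannis, Procaccia, and Shah (2016). The shape of parabolic count resembles the cosine statistic that Wilson (2004) uses for card shuffling. Theorem 6.1 is analogous to the near-optimality of affine estimators (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009), but there the quantity to be estimated is fixed and linear, whereas we also optimize over nonlinear targets.

## 2 Preliminaries

Let $\mathcal L$ be the set of rankings of $m\ge3$ alternatives, and let $\sigma^{-1}(x)$ be the position of $x$ in $\sigma$, with $1$ the top. The true profile is $\boldsymbol\sigma^\star\in\mathcal L^n$ and the predicted profile is $\boldsymbol\sigma\in\mathcal L^n$.

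We focus on two distinct alternatives $x$ and $y$. A bar over a ranking, or over a measure on rankings, means that $x$ and $y$ are exchanged. Measures are row vectors. Let $\psi_j$ be the uniform distribution on rankings with $x$ in position $j$, and write $\psi=\psi_1$.

### 2.1 Voting Rules

A *voting rule* is a possibly randomized map $f:\mathcal L^n\to\mathcal L$. It is *PMC* if it returns the strict majority relation whenever that relation is a ranking.

The *scoring rule* with vector $w\in\mathbb R^m$ awards $w_j$ points for position $j$ and sorts by total points, with arbitrary tie-breaking. The lead of $x$ over $y$ in a ballot and in a profile are
$$\gamma(\sigma)=w_{\sigma^{-1}(x)}-w_{\sigma^{-1}(y)},\qquad G(\boldsymbol\sigma)=\sum_{i=1}^n\gamma(\sigma_i).$$

Put $t_j=(j-1)/(m-1)$. *Borda count* has $w_j=1-t_j$. We define *parabolic count* by $w_j=h(t_j)$, where
$$h(t)=\begin{cases}1-2t^2,&0\le t\le1/2,\\2(1-t)^2,&1/2\le t\le1.\end{cases}$$
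For $m=7$ its scores are proportional to $(18,17,14,9,4,1,0)$.

Both vectors decrease from $1$ to $0$ and have average $1/2$. Hence, for both rules,
$$\mathbb E_{\sigma\sim\psi_j}\gamma(\sigma)=\frac m{m-1}\Big(w_j-\frac12\Big),\tag{1}$$
which exceeds $1/2$ for $j=1$.

### 2.2 The Mallows Model

A *channel* is a stochastic matrix $K$ on $\mathcal L$, where $K(\tau,\cdot)$ is the law of the prediction when the truth is $\tau$. For $\phi\in(0,1)$, the Mallows (1957) channel is $K_\phi(\tau,\sigma)\propto\phi^{d_{\rm KT}(\tau,\sigma)}$, where $d_{\rm KT}$ counts the pairs ordered differently. We set $K_0=I$ and $\mathcal M_\phi=\{K_{\phi'}:0\le\phi'\le\phi\}$.

Write $S_d=1+\phi+\dots+\phi^d$. Our bounds are stated in terms of
$$\lambda=S_{m-1}-1,\qquad v=S_{m-1}^2-1=\lambda(\lambda+2).$$

**Lemma 2.1 (known facts).** *Let $\sigma\sim K_\phi(\tau,\cdot)$.*

*(a) Two alternatives that are $d$ places apart in $\tau$ are reversed in $\sigma$ with probability*
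$$q_d=\frac{\phi^d}{S_d}\sum_{r=1}^d\frac{1-\phi^r}{1-\phi^d}\le\frac{d\phi^d}{S_d}.$$

*(b) The top alternative of $\tau$ lands in position $j$ with probability $\phi^{j-1}/(1+\lambda)$.*

*(c) For each integer $t\ge1$, a given alternative moves at least $t$ places with probability at most $2\phi^t$.*

Part (b), and part (a) for pairs containing the top alternative, are in Appendix A.1 of Kahng et al. (2019). Part (a) follows for all pairs because $\sigma$ restricted to a block of consecutive alternatives of $\tau$ is again Mallows with parameter $\phi$ (Bhatnagar and Peled, 2015, Corollary 2.7). Part (c) is Theorem 1.1 of the latter paper.

The next lemma translates our parameters into those of Kahng et al.

**Lemma 2.2.** *Fix $\beta\in(1/2,1)$. If $2\le\kappa\le m$ and $q_{\kappa-1}=1-\beta$, then $\phi\ge(1-\beta)^2$, $\lambda=\Theta(\kappa)$ and $v=\Theta(\kappa^2)$, with constants depending only on $\beta$.*

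We also need to know that noise pushes an alternative in a systematic direction mainly near the two ends of a ranking.

**Lemma 2.3.** *Under any channel in $\mathcal M_\phi$, let $D_j$ be the predicted position minus the true position of the alternative whose true position is $j$. Then $\mathbb ED_j$ is nonincreasing in $j$, and*
$$|\mathbb ED_j|\le2\lambda,\qquad\mathbb ED_j^2\le4v,\qquad\min\{j-1,m-j\}\cdot|\mathbb ED_j|\le3v.$$

Lemmas 2.2 and 2.3 are proved in Appendix A.

## 3 From Margins to Risk

A virtual election can fail when the real one is nearly tied, so robustness is a matter of how narrow the unreliable zone is. For a scoring rule, its width can be measured in points. A general rule has no points, so we measure the width in voters changing sides.

Fix a family $\mathcal K$ of channels, a number of voters $n$, and a partition of the voters into $B$ groups of equal size. A *scenario* specifies a pair $x,y$ and generates an election in three steps.

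1. The swing $U$ is drawn uniformly from $[0,1]$.
2. Given $U$, the voters are drawn independently. With probability $3/4$, a voter is a *swing voter*: her true ranking has law $U\psi+(1-U)\bar\psi$, and her channel is a fixed element of $\mathcal K$. Otherwise she is a *base voter*: her true ranking and channel are drawn from a fixed, finitely supported distribution on $\mathcal L\times\mathcal K$.
3. Given all of the above, each prediction has the law prescribed by that voter's channel and true ranking, and different groups are independent.

The scenario chooses the swing voters' channel, the base distribution, and the dependence within groups. Thus $B=n$ means independent errors, and $B=1$ allows arbitrary dependence.

If $\omega$ is the law of a base voter's true ranking, then given $U=u$ the true rankings are i.i.d. with law
$$\mu_u=\tfrac34\big(u\psi+(1-u)\bar\psi\big)+\tfrac14\omega.\tag{2}$$

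For two rules $f$ and $g$, the *risk* is
$$R(f,g)=\sup_{\text{scenarios}}\Pr\big[f(\boldsymbol\sigma^\star)\text{ and }g(\boldsymbol\sigma)\text{ order }x,y\text{ differently}\big].$$
We write $R(f)=R(f,f)$. Allowing $g\ne f$ strengthens our lower bounds, since $g$ may then use $\mathcal K$ and the groups to correct the predictions.

Let $F(u)$ be the probability that $f(\boldsymbol\sigma^\star)$ ranks $x$ above $y$ given $U=u$. We call $f$ *responsive* if, for every pair $x,y$ and every $\omega$ with $\omega=\bar\omega$,
$$F(u)\ge3/4\quad\text{for all }u\ge3/4.$$
Exchanging the roles of $x$ and $y$ then gives $F(u)\le1/4$ for $u\le1/4$.

This requirement is mild. When $u\ge3/4$, each voter ranks $x$ first with probability at least $9/16$. By Hoeffding's inequality, every rule that puts a majority's favorite first is responsive for $n\ge180$. This includes plurality, Kemeny, Copeland and ranked pairs. For Borda and parabolic count, (1) shows that the expected lead per voter is at least $3/16$. Hence $1-F(u)\le e^{-9n/512}$, and both are responsive for $n\ge80$.

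**Theorem 3.1.** *Fix $\beta\in(1/2,1)$. Let $m\ge3$, $2\le\kappa\le m$ and $n\ge80\ln m$, and let $B$ divide $n$. Let $\mathcal K=\mathcal M_\phi$, where $\phi$ satisfies $q_{\kappa-1}=1-\beta$. Then*
$$\inf_{f\text{ responsive}}\ \inf_gR(f,g)=\Theta\Big(\frac{\kappa^2}{m^2}+\frac\kappa{m\sqrt B}\Big),$$
*with constants depending only on $\beta$. Taking both $f$ and $g$ to be parabolic count attains this order.*

We prove the upper bound in Section 4 and the lower bound in Section 5.

## 4 Robustness of Parabolic Count

We start with a guarantee for every fixed true profile, in the style of Kahng et al. (2019, Theorem 4.1). Define
$$a_{\rm par}=\frac{40v}{(m-1)^2},\qquad a_{\rm Borda}=\frac{4\lambda}{m-1},\qquad\varsigma=\frac{8\sqrt v}{(m-1)\sqrt B}.$$

**Theorem 4.1.** *Consider parabolic count with $a=a_{\rm par}$, or Borda count with $a=a_{\rm Borda}$. Fix any true profile and any channels in $\mathcal M_\phi$, and suppose the predictions are independent across $B$ equal groups. Then for all $x,y$ and all $s>0$,*
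$$\Pr\Big[\tfrac1n\big|G(\boldsymbol\sigma)-G(\boldsymbol\sigma^\star)\big|\ge a+s\Big]\le\frac{\varsigma^2}{s^2}.$$
*If $B=n$, this probability is also at most $2e^{-ns^2/2}$.*

With many independent voters, parabolic count therefore preserves average leads of order $\kappa^2/m^2$. Noise pulls alternatives near either end of a ranking inward by about $\kappa$ places, and Borda count turns each such place into a change of $1/(m-1)$ points. Parabolic count is almost flat where this pull is strong.

*Proof.* The derivative $h'$ is $4$-Lipschitz, and $|h'(t)|=4\min\{t,1-t\}$. By Taylor's theorem and Lemma 2.3, the expected parabolic score of an alternative in true position $j$ differs from $w_j$ by at most
$$\frac{4\min\{j-1,m-j\}\,|\mathbb ED_j|+2\,\mathbb ED_j^2}{(m-1)^2}\le\frac{20v}{(m-1)^2}.$$
For Borda count the difference is at most $2\lambda/(m-1)$. Adding the contributions of $x$ and $y$ gives $|\mathbb EG(\boldsymbol\sigma)-G(\boldsymbol\sigma^\star)|\le an$ in both cases.

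Under either rule, consecutive scores differ by at most $2/(m-1)$. Since $\mathbb ED_j^2\le4v$, each $\gamma(\sigma_i)$ has standard deviation at most $8\sqrt v/(m-1)$. The sum over one group has standard deviation at most $n/B$ times that. Independence across groups gives $\operatorname{Var}G(\boldsymbol\sigma)\le n^2\varsigma^2$, and Chebyshev's inequality proves the first claim. The second follows from Hoeffding's inequality, as $|\gamma|\le1$. ∎

To turn this into a bound on risk, we show that small true leads are rare.

**Lemma 4.2.** *For Borda or parabolic count, in every scenario and for all $t\ge0$,*
$$\Pr\big[|G(\boldsymbol\sigma^\star)|\le t\big]\le\frac{128}n\Big(t+\frac1m\Big)+e^{-n/32}.$$

*Proof.* Write $G=G(\boldsymbol\sigma^\star)$ and $G'=G-\gamma(\sigma_1^\star)$, and let $\Gamma(z)$ be the point of $[-t-2,t+2]$ nearest to $z$. Differentiating the product measure $\mu_u^{\otimes n}$ gives
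$$\frac d{du}\mathbb E[\Gamma(G)\mid U=u]=\frac{3n}4\,\mathbb E\big[\Gamma(G'+\gamma(\tau))-\Gamma(G'-\gamma(\tau))\mid U=u\big],$$
where $\tau\sim\psi$ is independent of $G'$. Since $0\le\gamma(\tau)\le1$, the difference on the right is nonnegative, and it equals $2\gamma(\tau)$ when $|G'|\le t+1$. Integrating over $u$ and using $\mathbb E\gamma(\tau)\ge1/2$, we get
$$\Pr[|G'|\le t+1]\le\frac{8(t+2)}{3n}.\tag{3}$$
The event $|G|\le t$ implies $|G'|\le t+1$. For $t\ge1$ its probability is therefore at most $8t/n$, which suffices.

Now let $t<1$. Call a voter *central* if she is a swing voter and the lower of $x,y$ in her true ranking has a position $j$ with $t_j\in[1/4,3/4]$. There are at least $\lfloor(m-1)/2\rfloor\ge(m-1)/3$ such positions, so each voter is central with probability at least $1/4$. By Hoeffding's inequality, at least $n/8$ voters are central, except with probability at most $e^{-n/32}$. By symmetry among the voters,
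$$\Pr[|G|\le t]\le e^{-n/32}+8\Pr[\text{voter 1 is central and }|G|\le t].$$

Condition on $U$, on $G'$, and on voter 1 being a swing voter with a given top choice. Her position $j$ is then uniform over $m-1$ values. The central values give leads that are at least $1/(m-1)$ apart, because $|h'|\ge1$ on $[1/4,3/4]$. At most $2t(m-1)+1$ of them yield $|G|\le t$, and none does unless $|G'|\le t+1$. By (3), the last probability is at most $(8/n)\cdot2(t+1/m)$. ∎

**Corollary 4.3.** *For $\mathcal K=\mathcal M_\phi$, each of the two rules satisfies*
$$R(f)\le128\Big(a+2\varsigma+\frac1{mn}\Big)+e^{-n/32}.$$

*Proof.* A disagreement requires $|G(\boldsymbol\sigma^\star)|\le|G(\boldsymbol\sigma)-G(\boldsymbol\sigma^\star)|$. Let $W$ be an independent random variable with $\Pr[W\ge r]=r^{-2}$ for $r\ge1$, so that $\mathbb EW=2$. Apply Theorem 4.1 conditionally on steps 1 and 2 of the scenario. It shows that the probability of disagreement is at most $\Pr[|G(\boldsymbol\sigma^\star)|\le n(a+\varsigma W)]$. Now apply Lemma 4.2 conditionally on $W$. ∎

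*Proof of the upper bound in Theorem 3.1.* Since $n\ge80\ln m>80$, parabolic count is responsive and $e^{-n/32}\le m^{-2}$. Also $1/(mn)\le\kappa/(m\sqrt B)$. The bound follows from Corollary 4.3 and Lemma 2.2. ∎

Under the same assumptions, Corollary 4.3 gives Borda count risk $O(\kappa/m)$.

## 5 Limits on the Robustness of Responsive Rules

We now show that neither term of Theorem 3.1 can be avoided.

**Theorem 5.1.** *Let $\mathcal K=\mathcal M_\phi$ with $\phi\in(0,1)$. For every $n$, every $B$ dividing $n$, every responsive $f$ and every $g$,*
$$\text{(a)}\quad R(f,g)\ge\frac v{1152(m-1)^2},\qquad\qquad\text{(b)}\quad R(f,g)\ge\frac\lambda{151\,m\sqrt B}.$$
*Part (a) needs only independent errors and the two channels $I$ and $K_\phi$. Part (b) holds even if every voter has channel $K_\phi$.*

Together with Lemma 2.2, this completes the proof of Theorem 3.1. For $B=n$, part (b) uses exactly the noise model of Kahng et al. So parabolic count has optimal order in that narrower model too, provided $80\ln m\le n\le m^2/\kappa^2$.

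Both parts use noise to make a swing of $u$ look like a swing of $u+\Delta$. A responsive rule must sometimes treat these two swings differently. Indeed, if $\omega=\bar\omega$ and $0<\Delta\le1/4$, then
$$\int_0^{1-\Delta}|F(u+\Delta)-F(u)|\,du\ge\int_{1-\Delta}^1F(u)\,du-\int_0^\Delta F(u)\,du\ge\frac\Delta2.\tag{4}$$

The first lemma gives a condition under which a swing can be hidden completely.

**Lemma 5.2.** *Let $I\in\mathcal K$ and $T\ge1$. Suppose there are finitely many channels $K^{(\ell)}\in\mathcal K$ and nonnegative measures $p_\ell$ on $\mathcal L$, of combined mass at most $T$, such that*
$$\sum_\ell(p_\ell-\bar p_\ell)(I-K^{(\ell)})=\psi-\bar\psi.\tag{5}$$
*Then $R(f,g)\ge1/(24T)$ for every responsive $f$ and every $g$, even with independent errors.*

*Proof.* By adding a term with channel $I$, we may assume that $p=\sum_\ell p_\ell$ has mass exactly $T$. We define two scenarios with independent errors, in both of which swing voters have channel $I$.

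In scenario 1, the base distribution puts weight $p_\ell(\tau)/(2T)$ on $(\tau,K^{(\ell)})$ for each $\ell$, and a further $\bar p(\tau)/(2T)$ on $(\tau,I)$. Scenario 2 is the same with each $p_\ell$ and $\bar p_\ell$ exchanged. Both have the symmetric law $\omega=(p+\bar p)/(2T)$, so they share the function $F$.

Given $U=u$, the predictions in the two scenarios are i.i.d. with respective laws
$$\mu_u-\frac1{8T}\sum_\ell p_\ell(I-K^{(\ell)})\qquad\text{and}\qquad\mu_u-\frac1{8T}\sum_\ell\bar p_\ell(I-K^{(\ell)}).$$
By (5), the second minus the first is $(\psi-\bar\psi)/(8T)$. By (2), this equals $\mu_{u+\Delta}-\mu_u$ for $\Delta=1/(6T)$. So the input to $g$ has the same law in scenario 1 at $u+\Delta$ as in scenario 2 at $u$.

Let $r_k(u)$ be the probability of disagreement in scenario $k$ given $U=u$. The probability that $g$ ranks $x$ above $y$ in that situation is within $r_k(u)$ of $F(u)$. Hence
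$$|F(u+\Delta)-F(u)|\le r_1(u+\Delta)+r_2(u).$$
Integrating and using (4) gives $2R(f,g)\ge\Delta/2$. ∎

For the Mallows model we build such a measure by applying the noise repeatedly, and recording where a supporter of $x$ spends her time before she comes to prefer $y$.

**Lemma 5.3.** *There is a nonnegative measure $p$ of mass at most $48(m-1)^2/v$ with $(p-\bar p)(I-K_\phi)=\psi-\bar\psi$.*

*Proof.* Write $K=K_\phi$, and let $H$ be the set of rankings with $x$ above $y$. Let $X_0,X_1,\dots$ be the Markov chain with $X_0\sim\psi$ and transition matrix $K$. Let $N$ be its first time outside $H$.

*Step 1: the chain leaves $H$ quickly.* Put $Z_t=X_t^{-1}(y)-X_t^{-1}(x)$. If $X_t\in H$, the monotonicity in Lemma 2.3 gives $\mathbb E[Z_{t+1}\mid X_t]\le Z_t$.

Next, condition on $X_t$ and on the order in $X_{t+1}$ of all alternatives other than $x$. The $m$ slots available to $x$ give distinct integer values of $Z_{t+1}$, and the probabilities of adjacent slots have ratio $\phi^{\pm1}$. If slot $j$ has probability $\theta$, then
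$$1\ge\theta\sum_{k=1}^m\phi^{|k-j|}\ge\theta(1+\lambda).$$
Adding an independent uniform variable on $[0,1]$ to $Z_{t+1}$ raises its variance by $1/12$ and produces a density bounded by $1/(1+\lambda)$. Such a density has variance at least that of the uniform law on an interval of length $1+\lambda$, namely $(1+\lambda)^2/12$. By the law of total variance,
$$\operatorname{Var}(Z_{t+1}\mid X_t)\ge v/12.$$

Let $Y_t=(m-1-Z_t)^2$. Since $Z_t\le m-1$, these two estimates give $\mathbb E[Y_{t+1}\mid X_t]\ge Y_t+v/12$ whenever $X_t\in H$. As $0\le Y_t\le4(m-1)^2$, stopping at $\min\{N,t\}$ and letting $t\to\infty$ yields
$$\mathbb EN\le48(m-1)^2/v.$$

*Step 2: reflection.* For $\tau,\sigma\in H$ we have $d_{\rm KT}(\tau,\bar\sigma)>d_{\rm KT}(\tau,\sigma)$. Exchanging $x$ and $y$ in $\sigma$ adds one disagreement, on that pair. Each alternative between them in $\sigma$ adds two more if it also lies between them in $\tau$, and causes no net change otherwise. Therefore
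$$K(\bar\tau,\sigma)=K(\tau,\bar\sigma)\le K(\tau,\sigma).$$

*Step 3: the measure.* Let $\nu_t=(\psi-\bar\psi)K^t$, and let $p_t$ be its restriction to $H$. Since $\bar\nu_t=-\nu_t$, we have $\nu_t=p_t-\bar p_t$. Thus $p_0=\psi$ and, for $\sigma\in H$,
$$p_{t+1}(\sigma)=\sum_{\tau\in H}p_t(\tau)\big(K(\tau,\sigma)-K(\bar\tau,\sigma)\big).$$
By Step 2 and induction, $0\le p_t(\sigma)\le\Pr[X_t=\sigma,\ N>t]$. So $p=\sum_{t\ge0}p_t$ is nonnegative with mass at most $\mathbb EN$, and $\nu_t\to0$. Finally,
$$(p-\bar p)(I-K)=\sum_{t\ge0}(\nu_t-\nu_{t+1})=\psi-\bar\psi.\qquad∎$$

*Proof of Theorem 5.1.* For part (a), apply Lemmas 5.2 and 5.3 with $T=48(m-1)^2/v$. This is at least $1$ because $v<m^2$.

For part (b), give every voter the channel $K=K_\phi$, and let $\omega$ be uniform on $\mathcal L$. We write $K$ as an average of tilted channels, each of which imitates a change in the swing.

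If $x$ has position $j<m$ in $\tau$, let $\tau'$ be obtained by moving $x$ down one place, and set
$$J^x(\tau,\cdot)=\Big(1-\frac jm\Big)\big(K(\tau,\cdot)-K(\tau',\cdot)\big).$$
Set the row to zero if $j=m$. Every row of $J^x$ sums to zero. Since $K(\tau',\sigma)/K(\tau,\sigma)=\phi^{\pm1}$, we have $|J^x|\le\frac{1-\phi}\phi K\le K/\lambda$ entrywise. Moreover,
$$\omega J^x=\frac1m\sum_{j=1}^{m-1}\Big(1-\frac jm\Big)(\psi_j-\psi_{j+1})K=\frac1m(\psi-\omega)K.$$
Define $J^y$ in the same way for $y$, and let $J=\frac\lambda2(J^x-J^y)$. Then $K+\xi J$ is a stochastic matrix for every $\xi\in[-1,1]$, and
$$\omega J=\frac\lambda{2m}(\psi-\bar\psi)K.$$

Let $\chi(z)=\cos(\pi z/2)$ on $[-1,1]$ and $\chi(z)=0$ elsewhere. For each group $b$, draw $\xi_b$ with density $\chi^2$, independently of everything else. Given these values, predict all voters independently, using $K$ for swing voters and $K+\xi_bJ$ for base voters in group $b$. Since $\mathbb E\xi_b=0$, this is a valid scenario.

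Given $U=u$ and $\xi=(\xi_b)_b$, the predictions are independent, and those in group $b$ have law
$$\mu_uK+\frac{\xi_b}4\,\omega J=\mu_{u+\eta\xi_b}K,\qquad\eta=\frac\lambda{6m}.$$
Here (2) is extended affinely to all real $u$. The conditional probability that $g$ ranks $x$ above $y$ is therefore a function $\hat F$ of the vector $(u+\eta\xi_b)_b$ alone. The corresponding probability for $f$ is still $F(u)$.

Let $Q_u$ be the density of this vector, and let $r(u)$ be the probability of disagreement given $U=u$. Then $r(u)\ge\int|F(u)-\hat F|\,Q_u$, and the triangle inequality gives
$$r(u)+r(u+\Delta)\ge|F(u+\Delta)-F(u)|\int\min\{Q_u,Q_{u+\Delta}\}.\tag{6}$$

For every $t$ we have $\|\chi-\chi(\cdot-t)\|_2^2\le t^2\|\chi'\|_2^2=\pi^2t^2/4$. Squared Hellinger distance is subadditive over products, so
$$\tfrac12\|Q_u-Q_{u+\Delta}\|_1\le\big\|\sqrt{Q_u}-\sqrt{Q_{u+\Delta}}\big\|_2\le\frac{\pi\Delta\sqrt B}{2\eta}.$$
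Take $\Delta=\eta/(\pi\sqrt B)$, which is less than $1/4$. The integral in (6) is then at least $1/2$. Integrating (6) over $u$ and using (4) gives
$$R(f,g)\ge\frac\Delta8=\frac\lambda{48\pi m\sqrt B}\ge\frac\lambda{151\,m\sqrt B}.\qquad∎$$

For the rules studied by Kahng et al., we get larger lower bounds in large electorates, again under arbitrary post-processing.

**Theorem 5.4.** *Fix $m$ and $\phi$, let $\mathcal K=\mathcal M_\phi$, and let $g_n$ be any rule for $n$ voters. Even with independent errors,*
$$\liminf_{n\to\infty}R(f_n,g_n)\ge\begin{cases}\dfrac\lambda{24(m-1)}&\text{if each }f_n\text{ is Borda count},\\[2ex]\dfrac\phi{12(1+\phi)}&\text{if each }f_n\text{ is PMC}.\end{cases}$$

The proof is in Appendix B. With Lemma 2.2 and Corollary 4.3, it gives the first two rows of the table in Section 1.1.

## 6 Beyond the Mallows Model

A scoring rule turned out to be optimal for Mallows noise. We now show that this holds far more generally.

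Call a channel $K$ *label-invariant* if it rearranges the true ranking by a random permutation of positions whose law does not depend on the ranking. Let $P_K(j,k)$ be the probability that position $j$ is sent to position $k$. Then $\psi_jK=\sum_kP_K(j,k)\psi_k$, and likewise for $\bar\psi_j$.

For a family $\mathcal K$ of such channels, define
$$\|w\|_{\mathcal K}=\sup_{K\in\mathcal K}\max_j|w_j-(P_Kw)_j|,\qquad\Lambda=\min\Big\{\|w\|_{\mathcal K}:\ w_1-\frac1m\sum_jw_j=1\Big\}.$$
The minimum exists because a seminorm attains its minimum on a finite-dimensional affine space. It is the value of a linear program, with finitely many constraints if $\mathcal K$ is finite. We do not require $w$ to be monotone.

**Theorem 6.1.** *Let $\mathcal K$ be any family of label-invariant channels that contains $I$, and let errors be independent.*

*(a) For every $n$, every responsive $f$ and every $g$, we have $R(f,g)\ge\min\{\Lambda,1\}/24$.*

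*(b) The scoring rule $f_w$ given by a minimizer $w$ is responsive for all large $n$, and $\limsup_{n\to\infty}R(f_w)\le\frac83\min\{\Lambda,1\}$.*

In the limit, then, no responsive rule improves on the best scoring rule by more than a factor of $64$. Although a label-invariant channel is described by $m!$ probabilities, the designer needs only the $m\times m$ matrices $P_K$.

*Proof.* (a) We may assume $\Lambda>0$. Fix $T>\max\{1,1/\Lambda\}$. Let $z=e_1-\frac1m\mathbf 1$, and let $C$ be the convex hull of the row vectors $\pm e_j(I-P_K)$ over all $j$ and all $K\in\mathcal K$.

We claim that $z\in TC$. First, $z$ lies in the span of $C$. Otherwise some $w$ orthogonal to $C$ would have $\langle z,w\rangle=1$, giving $\Lambda=0$. If $z\notin TC$, separation within this span gives a nonzero $w$ in the span with $\langle z,w\rangle\ge T\|w\|_{\mathcal K}>0$. Rescaling $w$ gives $\Lambda\le1/T$, a contradiction.

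So $z$ is a finite sum $\sum_\ell c_\ell e_{j_\ell}(I-P_{K^{(\ell)}})$ with $\sum_\ell|c_\ell|\le T$. Apply the linear map $e_j\mapsto\psi_j-\bar\psi_j$, which sends $\mathbf 1$ to zero. We obtain
$$\psi-\bar\psi=\sum_\ell c_\ell(\psi_{j_\ell}-\bar\psi_{j_\ell})(I-K^{(\ell)}).$$
This is (5), with $p_\ell=c_\ell\psi_{j_\ell}$ if $c_\ell\ge0$ and $p_\ell=|c_\ell|\bar\psi_{j_\ell}$ otherwise. Apply Lemma 5.2 and let $T$ decrease to $\max\{1,1/\Lambda\}$.

(b) The constraint on $w$ gives $\mathbb E_\psi\gamma=m/(m-1)$. Given $U=u$, the expected true lead per voter is therefore
$$L(u)=\frac{3m}{2(m-1)}\Big(u-\frac12\Big)+\frac14\mathbb E_\omega\gamma.$$
The expected predicted lead per voter is within $2\Lambda$ of $L(u)$. Both average leads are means of bounded i.i.d. variables, so they concentrate as $n\to\infty$, uniformly over scenarios and over $u$.

If $\omega=\bar\omega$, then $\mathbb E_\omega\gamma=0$, and responsiveness for large $n$ follows. In any scenario and for any $\delta>0$, the probability of disagreement tends to zero uniformly over those $u$ with $|L(u)|>2\Lambda+\delta$. The remaining values of $u$ have measure at most $\frac43(2\Lambda+\delta)$, since $L$ has slope at least $3/2$. Let $\delta\to0$, and recall that risk never exceeds $1$. ∎

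## 7 Discussion

How far Borda count can be improved depends on how the prediction errors are related. If they can be arbitrarily dependent, Borda count already has the best possible order of risk, which supports the choice made by Kahng et al. on new grounds. If they are independent across $B$ groups, the risk in large electorates can be reduced by a factor of order $\min\{m/\kappa,\sqrt B\}$, and no responsive rule does better. Achieving this requires only a change of score vector.

The results have three limitations. First, we have not optimized the constants, so they do not locate the value of $m/\kappa$ at which parabolic count starts to win in practice. Second, risk concerns pairs of alternatives that swing voters typically place far apart. Parabolic count gives smaller leads than Borda count to pairs that everyone ranks near the top, and we claim no improvement for those. Third, the $\kappa^2/m^2$ lower bound uses accuracies that are hidden, are correlated with preferences, and range all the way to exact prediction. We leave open the optimal risk when all accuracies are known to lie in a narrow interval.

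## Appendix

## A Omitted Proofs from Section 2

### A.1 Proof of Lemma 2.2

Let $d=\kappa-1$. The AM–GM inequality gives $S_d\ge(d+1)\phi^{d/2}$, so Lemma 2.1(a) gives $1-\beta\le\phi^{d/2}$. Hence $\phi\ge\phi^d\ge(1-\beta)^2$ and
$$\lambda\ge d\phi^d\ge(1-\beta)^2(\kappa-1).$$

For the upper bound, Lemma 3.2 of Kahng et al. (2019) states that $\phi\le((1-\beta)/\beta)^{1/(2\kappa-1)}$. Therefore
$$\lambda\le\frac\phi{1-\phi}\le\frac1{\ln(1/\phi)}\le\frac{2\kappa-1}{\ln(\beta/(1-\beta))}.$$
Since $\kappa\ge2$, we get $\lambda=\Theta(\kappa)$ and $v=\lambda(\lambda+2)=\Theta(\kappa^2)$. ∎

### A.2 Proof of Lemma 2.3

The claims are trivial for $K_0$. Since $\lambda$ and $v$ increase with $\phi$, it suffices to treat $K_\phi$ itself.

The displacement $D_j$ is the number of lower alternatives that overtake the given one, minus the number of higher alternatives that it overtakes. Thus
$$\mathbb ED_j=\sum_{d=1}^{m-j}q_d-\sum_{d=1}^{j-1}q_d,\tag{7}$$
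which is nonincreasing in $j$.

Expanding $S_{m-1}^2$ shows that $v\ge\sum_{d=1}^{m-1}(d+1)\phi^d$. By Lemma 2.1(c), we have $\mathbb E|D_j|\le2\lambda$ and
$$\mathbb ED_j^2=\sum_{t=1}^{m-1}(2t-1)\Pr[|D_j|\ge t]\le4v.$$

For the last bound, (7) gives $\mathbb ED_{m+1-j}=-\mathbb ED_j$, so we may assume $j-1\le m-j$. Then
$$(j-1)|\mathbb ED_j|=(j-1)\sum_{d=j}^{m-j}q_d\le\sum_{d=1}^{m-1}(d-1)q_d.$$
We have $1/S_d=1-\phi+\phi^{d+1}/S_d\le1-\phi+1/d$, so Lemma 2.1(a) gives $q_d\le\phi^d+d(\phi^d-\phi^{d+1})$. Summation by parts gives
$$\sum_{d=1}^{m-1}d(d-1)(\phi^d-\phi^{d+1})\le2\sum_{d=1}^{m-1}(d-1)\phi^d.$$
Hence $\sum_{d=1}^{m-1}(d-1)q_d\le3\sum_{d=1}^{m-1}(d-1)\phi^d\le3v$. ∎

## B Proof of Theorem 5.4

Given a distribution $\alpha$ on $\mathcal L$, we define two scenarios with independent errors. In both, swing voters have channel $I$, and with probability $1/2$ a base voter has true law $\bar\alpha$ and channel $I$. The other base voters are as follows.

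- In scenario 1, they have true law $\alpha$ and channel $K_\phi$.
- In scenario 2, they have true law $\alpha K_\phi$ and channel $I$.

For each $u$, the predicted profile has the same law in both scenarios. Writing $F_k$ for the function $F$ in scenario $k$, the triangle inequality gives
$$2R(f_n,g_n)\ge\int_0^1|F_1(u)-F_2(u)|\,du.$$
In each case below we find $\Delta<1/2$ such that $F_1(u)\to1$ and $F_2(u)\to0$ for all $u\in(1/2,1/2+\Delta)$. Dominated convergence then gives $\liminf R(f_n,g_n)\ge\Delta/2$.

**Borda count.** Take $\alpha=\psi$. By Lemma 2.1(b), $\psi K_\phi$ is the mixture of the $\psi_j$ with weights $\phi^{j-1}/(1+\lambda)$. Under $K_\phi$, the displacement $D_1$ plus an independent uniform variable on $[0,1]$ is nonnegative and has density at most $1/(1+\lambda)$. Its mean is therefore at least $(1+\lambda)/2$, so $\mathbb ED_1\ge\lambda/2$.

By (1), the expected true leads per voter in the two scenarios are $m/(m-1)$ times
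$$\frac34\Big(u-\frac12\Big)\qquad\text{and}\qquad\frac34\Big(u-\frac12\Big)-\frac{\mathbb ED_1}{8(m-1)}.$$
By the law of large numbers, we may take $\Delta=\lambda/(12(m-1))$.

**PMC rules.** Let $\alpha$ be the point mass on a ranking $\tau$ with $x$ first and $y$ second. Consider any pair other than $\{x,y\}$. In both scenarios, the true ranking agrees with $\tau$ on this pair with probability at least $1/2$ for a swing voter, and strictly more than $1/2$ for a base voter. So with probability tending to one, the true majority relation agrees with $\tau$ on all such pairs.

The probabilities that a voter truly prefers $x$ to $y$ in the two scenarios are
$$\frac{3u}4+\frac18\qquad\text{and}\qquad\frac{3u}4+\frac{1-q_1}8,$$
where $q_1=\phi/(1+\phi)$. For $1/2<u<1/2+q_1/6$, the first is above $1/2$ and the second is below it. With probability tending to one, the majority relation is then $\tau$ in scenario 1 and $\bar\tau$ in scenario 2. A PMC rule must return these rankings, so we may take $\Delta=q_1/6$. ∎
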